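# SHARP STIFFNESS-INDEPENDENT CONVERGENCE RATES FOR THE CURSE-OF-DIMENSIONALITY-FREE METHOD ON PARABOLIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** McEneaney's max-plus method solves Hamilton-Jacobi-Bellman partial differential equations (HJB PDEs) whose Hamiltonian is a maximum of $M$ linear/quadratic forms. Its cost is cubic in the state dimension and exponential in the number of time-steps. We show that the original assumptions give no bound on this number which is independent of the stiffness of the dynamics. We then obtain such bounds for families of parabolic type with a regularity index $s\in(0,2]$, allowing the principal part to switch. The original small-gain condition is relaxed to stability under arbitrary switching, together with an attenuation level strictly above the $L_2$-gain. With a uniform step $\tau$, the discretization error is $O(\tau^s)$ at smooth states and $O(\tau^{s/2})$ on the whole unit ball. With $N$ steps of an explicit graded mesh, the total error is $O(N^{-s})$ on the whole unit ball. The constants depend only on $M$ and the constants in the assumptions, and not on the dimension or the norms of the system matrices. None of the three exponents can be increased, for any $s$.

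**Key words.** Hamilton-Jacobi-Bellman equations, curse-of-dimensionality, max-plus algebra, switched systems, stiff systems, convergence rate.

**AMS subject classifications.** 49L20, 49M25, 93C30, 93C20, 65M15

## 1. Introduction.

Dynamic programming turns a nonlinear control problem into an HJB PDE, and a grid for that PDE has size exponential in the state dimension $n$. Max-plus methods [4] use the max-plus linearity of the associated semigroup to build other representations of the solution. The method of McEneaney [9] needs no grid in space. It applies to the equation $0=\max_{m\le M}H^m(x,\operatorname{grad}V)$ with linear/quadratic $H^m$. One propagates with $\bar S_\tau=\max_m S^m_\tau$, where $S^m_\tau$ is the semigroup of $H^m$. After $N$ steps one has a maximum of $M^N$ quadratic forms, and each Riccati update of a form takes $O(n^3)$ operations.

The main approximation result of [9], Theorem 4.12, says that the limit $\overline V_\tau$ of this iteration tends to the value function $\widetilde V$ as $\tau\to0$, uniformly on bounded sets. It assumes that the drift matrices $A^m$ are dissipative in the Euclidean norm and that a small-gain inequality holds. McEneaney and Kluberg [10] obtained the error estimate $O(\sqrt\tau)+O(1/(N\tau))$ when the disturbance enters all modes in the same way. Qu [12] obtained $O(\tau)+O(e^{-\alpha N\tau})$ under an additional lower bound on the running costs, and this is the best published rate known to us. Pruning is studied in [5], and a max-plus treatment of a single operator Riccati equation appears in [3].

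These estimates concern one fixed problem. However, large $n$ usually arises through a family of problems, such as finer and finer discretizations of a diffusion equation. Along such a family $|A^m|$ grows like a power of $n$. If the number of steps had to grow like a power of $|A^m|$, the factor $M^N$ would bring the curse-of-dimensionality back. The existing hypotheses do not control this effect. In Section 6 we give problems which satisfy the assumptions of [9], [10] and [12] with fixed constants, and whose worst-case error stays above a fixed positive number as $\tau\to0$.

We show here that parabolic structure removes the difficulty. The main points are as follows. A symmetric matrix $L\ge I$, which one may think of as a discrete version of $1-\Delta$, defines norms $|x|_r=|L^{r/2}x|$. We ask that the $A^m$ be bounded and coercive relative to $L$ in these norms for $|r|\le s$, where $0<s\le2$, with corresponding bounds on the other data. We also ask that the switched system be stable, with $L_2$-gain strictly below the attenuation level. Under these assumptions, and with $h=\sqrt M\,\tau$, Theorem 4.5 gives
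$$0\le\widetilde V(x)-(\bar S_\tau)^N[0](x)\le C\min\{h^s|x|_s,\ h^{s/2}|x|\}\,|x|+Ce^{-2\kappa N\tau}|x|^2 .$$
If the same operators are applied along a graded mesh with $N$ steps, Theorem 5.1 shows that the result $V^N$ satisfies
$$0\le\widetilde V(x)-V^N(x)\le CM^{s/2}N^{-s}|x|^2 .$$
Here $C$ and $\kappa>0$ depend only on the constants in the assumptions. Thus $O(\sqrt M\varepsilon^{-1/s})$ steps give accuracy $\varepsilon$, whatever the dimension and stiffness. Theorems 6.1 and 6.2 show that all three exponents are optimal. Heat equations with switched bounded potentials are covered with $s=1$, and periodic diffusion equations with switched smooth diffusion coefficients with $s=2$. Every individual problem of [9] is covered with $L=I$ and $s=2$.

To prove the upper bounds, we first discard the frequencies above a level $\Lambda$. This changes the value of each switching signal by $O(\Lambda^{-s})$. We then round the durations of a signal to multiples of $\tau$, one mode at a time, without bias, and letting the later switching times slide. The first variation has mean zero. Since only one mode is perturbed, the second variation is $O(\tau^2\Lambda^{2-s})$, regardless of the number of switches.

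Several of the tools are classical. The rounding is systematic sampling [8], a randomized relative of sum-up rounding [13]. The change of variables in the second variation is a form of Goh's transformation [6]; see also [1]. Duality estimates for Galerkin approximations and the use of smoothing for rough data are standard for parabolic equations [15].

Two results from outside the max-plus literature are also related. Hante and Sager [7] prove a first-order rounding estimate for evolution equations on a finite horizon, with a fixed generator and a regularity hypothesis along the optimal trajectory. Mejstrik and Protasov [11] prove a second-order estimate for Lyapunov exponents under a dwell-time constraint, with a constant involving the norms of the squared (shifted) system matrices.

Section 2 describes the problem class, and Section 3 contains the estimates for a fixed switching signal. The uniform-step result is proved in Section 4, and the graded algorithm is given in Section 5. Section 6 contains examples, including those which show sharpness. Section 7 lists some open questions. Two technical proofs are placed in the appendices.

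## 2. Problem class and assumptions.

Let $\mathcal M=\{1,\dots,M\}$. Let $\mathcal D_\infty$ be the set of measurable signals $\mu:[0,\infty)\to\mathcal M$, and let $\mathcal D^\tau_\infty$ consist of those which are constant on each interval $[k\tau,(k+1)\tau)$. For $w\in L_2^{loc}$ consider
$$\dot\xi=A^{\mu_t}\xi+\sigma^{\mu_t}w,\qquad \xi_0=x\in\mathbb R^n, \tag{2.1}$$
$$J(x,T;\mu,w)=\int_0^T\tfrac12\xi_t^TD^{\mu_t}\xi_t-\tfrac{\gamma^2}{2}|w_t|^2\,dt ,$$
where the $D^m$ are symmetric and positive semidefinite. Define
$$W^\mu(x)=\sup_{T<\infty}\sup_w J(x,T;\mu,w),\qquad \widetilde V=\sup_{\mu\in\mathcal D_\infty}W^\mu,\qquad \overline V_\tau=\sup_{\mu\in\mathcal D^\tau_\infty}W^\mu .$$
The constituent Hamiltonians are
$$H^m(x,p)=\tfrac12x^TD^mx+(A^mx)^Tp+\tfrac12p^T\Sigma^mp,\qquad \Sigma^m=\gamma^{-2}\sigma^m(\sigma^m)^T .$$

Let $S^m_\tau[\phi](x)=\sup_w\{J(x,\tau;m,w)+\phi(\xi_\tau)\}$ and $\bar S_\tau=\max_mS^m_\tau$. For a mesh of $[0,T]$ with steps $\tau_1,\dots,\tau_N$, the function $\bar S_{\tau_1}\cdots\bar S_{\tau_N}[0]$ is the supremum of $J(\cdot,T;\mu,w)$ over all $w$ and all $\mu$ constant on each mesh interval. In particular $\overline V_\tau=\lim_N(\bar S_\tau)^N[0]$, which is the function denoted by $\overline V$ in [9].

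The standing hypothesis of [9], called $(A.m)$ there, is
$$x^TA^mx\le-c_A|x|^2,\qquad |\sigma^m|\le c_\sigma,\qquad 0<D^m\le c_DI,\qquad \gamma^2>c_Dc_\sigma^2/c_A^2,$$
with $c_A>0$. Under it, $\widetilde V$ is the unique viscosity solution of the HJB PDE in a class of functions of quadratic growth [9, Theorem 2.3].

We replace $(A.m)$ as follows. Fix a symmetric matrix $L\ge I$, and put $|v|_r=|L^{r/2}v|$. These norms increase with $r$, and $|\cdot|_{-r}$ is dual to $|\cdot|_r$.

**Assumption Block $(A.s)$.** There are $s\in(0,2]$, $c_0,c_1>0$ and $\gamma_0\in[0,\gamma)$ with the following properties.

- **(A1)** For all $m$, $v$ and $|r|\le s$,
$$|A^mv|_{r-1}\le c_1|v|_{r+1},\qquad v^TL^rA^mv\le-c_0|v|_{r+1}^2+c_1|v|_r^2 .$$
- **(A2)** For all $m$, $v$ and $w$,
$$|\sigma^mw|_{-1}\le c_1|w|,\qquad |\Sigma^mv|_{s-1}\le c_1|v|_{s+1},\qquad |D^mv|_{s-1}\le c_1|v|_1 .$$
- **(A3)** For all $\mu\in\mathcal D_\infty$ and $T<\infty$, the solutions of (2.1) satisfy
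$$\int_0^T|\xi_t|^2dt\le c_1|x|^2\ \text{ if }w=0,\qquad \int_0^T\xi_t^TD^{\mu_t}\xi_t\,dt\le\gamma_0^2\int_0^T|w_t|^2dt\ \text{ if }x=0 .$$

This block is assumed in Sections 3–5 and Appendix A. There, $C$, $\kappa$ and $\Lambda_0$ denote positive constants depending only on $s,c_0,c_1,\gamma_0,\gamma$. In particular, they do not depend on $n$, $M$ or $L$.

REMARK 2.1. Hypothesis $(A.m)$ implies (A3) with $c_1=1/(2c_A)$ and $\gamma_0^2=c_Dc_\sigma^2/c_A^2$. This follows from
$$|\xi_t|\le e^{-c_At}|x|+c_\sigma\int_0^te^{-c_A(t-t')}|w_{t'}|\,dt'$$
and Young's inequality. For any one problem, (A1) and (A2) hold with $L=I$, $s=2$ and a large $c_1$. Hence $(A.m)$ implies $(A.s)$.

REMARK 2.2. When the $D^m$ are positive definite, (A3) is nearly necessary. Suppose $\widetilde V$ is finite. Taking $w=0$ and letting $x$ run through a basis gives the first inequality in (A3). Taking $x=0$ and scaling $w$ gives the second with $\gamma$ in place of $\gamma_0$. Thus, for one such problem, $(A.s)$ holds at every attenuation level for which $\widetilde V$ is finite, except possibly the smallest.

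By duality, the matrices $(A^m)^T$ also satisfy (A1), and
$$|(\sigma^m)^Tv|\le c_1|v|_1,\qquad |\Sigma^mv|_{-1}\le C|v|_1,\qquad |D^mv|_{-1}\le c_1|v|_{1-s}. \tag{2.2}$$
For functions of time we write $\|f\|_r^2=\int_0^\infty|f_t|_r^2dt$ and $\|f\|=\|f\|_0$. When the signal is clear, we drop the superscript $\mu_t$.

## 3. Extremals and their regularity.

In this section the signal $\mu$ is fixed but arbitrary. We begin with an argument of Datko [2].

LEMMA 3.1. *Suppose $\xi$ is continuous and*
$$\sup_{t\ge t'}|\xi_t|^2+\int_{t'}^\infty|\xi_t|^2dt\le K|\xi_{t'}|^2\qquad\forall\,t'\ge0 .$$
*Then $|\xi_t|\le K'e^{-t/K'}|\xi_0|$, where $K'$ depends only on $K$.*

*Proof.* One has $T|\xi_{t'+T}|^2\le K\int_{t'}^{t'+T}|\xi_t|^2dt\le K^2|\xi_{t'}|^2$. Take $T=4K^2$ and iterate. ∎

LEMMA 3.2. *Let $0\le r\le s$ and $f,g\in L_2$. The solution of $\dot\xi=A\xi+f$, $\xi_0=x$, satisfies*
$$\sup_t|\xi_t|_r+\|\xi\|_{r+1}\le C(|x|_r+\|f\|_{r-1}). \tag{3.1}$$
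*The equation $-\dot p=A^Tp+g$ has exactly one solution in $L_2$, and*
$$\sup_t|p_t|_r+\|p\|_{r+1}\le C\|g\|_{r-1}. \tag{3.2}$$
*If $x=0$, then $\int_0^\infty p^Tf\,dt=\int_0^\infty g^T\xi\,dt$.*

*Proof.* The spectral theorem gives $c_1|v|_r^2\le\frac{c_0}4|v|_{r+1}^2+C|v|^2$. Differentiating $|\xi_t|_r^2$ and using only (A1), we find
$$\sup_t|\xi_t|_r+\|\xi\|_{r+1}\le C(|x|_r+\|f\|_{r-1}+\|\xi\|), \tag{3.3}$$
where the norms may be taken over any interval $[0,T]$. Take $r=0$ and $f=0$, and apply (A3) to the shifts of $\mu$. Lemma 3.1 then shows that the transition matrix satisfies $|\Phi(t,t')|\le Ce^{-\kappa(t-t')}$.

For general $f$, let $\dot\zeta=(A-c_1I)\zeta+f$ with $\zeta_0=x$. By (A1), $\|\zeta\|_1\le C(|x|+\|f\|_{-1})$. Also $\xi_t-\zeta_t=c_1\int_0^t\Phi(t,t')\zeta_{t'}dt'$, so $\|\xi\|\le C\|\zeta\|$. Substitution in (3.3) gives (3.1).

By the bound on $\Phi$, the only $L_2$ solution of the adjoint equation is $p_t=\int_t^\infty\Phi(t',t)^Tg_{t'}dt'$, and it tends to zero. Fubini's theorem gives the last assertion. Together with (3.1) for $r=0$, that identity yields $\|p\|_1\le C\|g\|_{-1}$. Now (3.2) follows from (3.3), applied to $A^T$ in reversed time. ∎

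For $z=(\xi,p)$ and $\tilde z=(\tilde\xi,\tilde p)$, let
$$\omega(z,\tilde z)=\xi^T\tilde p-p^T\tilde\xi,\qquad \mathcal A^m=\begin{pmatrix}A^m&\Sigma^m\\-D^m&-(A^m)^T\end{pmatrix}.$$
The form $\omega$ is antisymmetric, and
$$\omega(\mathcal A^mz,\tilde z)=\omega(\mathcal A^m\tilde z,z),\qquad \omega(\mathcal A^mz,z)=2H^m(z). \tag{3.4}$$
In particular, $\omega$ is constant along any pair of solutions of $\dot z=\mathcal A^{\mu_t}z$.

LEMMA 3.3. *For $F=(F^1,F^2)\in L_2$, the problem $\dot z=\mathcal A^{\mu_t}z+F$, $\xi_0=x$, has exactly one solution $z=(\xi,p)$ in $L_2$. It satisfies*
$$\|\xi\|_1+\|p\|_1\le C(|x|+\|F^1\|_{-1}+\|F^2\|_{-1}). \tag{3.5}$$
*If $F^2=0$, then also*
$$\sup_t|p_t|_s+\|p\|_{1+s}\le C(|x|+\|F^1\|_{-1}). \tag{3.6}$$

*Proof.* Let $G$ map $w\in L_2$ to $D^{1/2}\xi$, where $\xi$ solves (2.1) with $x=0$. By (A3), $\|G\|\le\gamma_0$. Let $\xi^0,p^0\in L_2$ solve
$$\dot\xi^0=A\xi^0+F^1,\quad \xi^0_0=x,\qquad -\dot p^0=A^Tp^0+D\xi^0-F^2 .$$
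By Lemma 3.2, the substitution $w=\gamma^{-2}\sigma^Tp$ makes our problem equivalent to
$$(\gamma^2-G^*G)w=\sigma^Tp^0. \tag{3.7}$$
This has a unique solution, and $\|w\|\le c_1(\gamma^2-\gamma_0^2)^{-1}\|p^0\|_1$. Lemma 3.2 with $r=0$ and (2.2) now give (3.5). For (3.6), use (3.2) with $r=s$ and the bound $\|D\xi\|_{s-1}\le c_1\|\xi\|_1$. ∎

We call the solution with $F=0$ the *extremal* for $(\mu,x)$. By uniqueness, its restriction to $[T,\infty)$ is the extremal for $(\mu_{T+\cdot},\xi_T)$. Two measures of size will be used:
$$a(z)=|\xi|_1+|p|_{1+s},\qquad b(z)=|\xi|_{1+s}+|p|_{1+s}.$$
Clearly $a\le b$. If $y=(y^1,y^2)=\mathcal A^mz$, then (A1), (A2) and (2.2) give
$$|y^1|_{s-1}\le Cb(z),\qquad |y^1|_{-1}+|y^2|_{s-1}\le Ca(z). \tag{3.8}$$

PROPOSITION 3.4. *Let $z=(\xi,p)$ be the extremal for $(\mu,x)$, and let $w=\gamma^{-2}\sigma^Tp$. Then $p_0=P^\mu x$ for a symmetric matrix $P^\mu$, and for all $t,T>0$,*
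$$W^\mu(x)=\tfrac12x^TP^\mu x=J(x,T;\mu,w)+W^{\mu_{T+\cdot}}(\xi_T), \tag{3.9}$$
$$|P^\mu x|_s+\|a(z)\|\le C|x|,\qquad \|b(z)\|\le C|x|_s, \tag{3.10}$$
$$|\xi_t|\le Ce^{-\kappa t}|x|,\qquad |\xi_t|_s\le Ct^{-s/2}|x|. \tag{3.11}$$
*In particular, $0\le\widetilde V(x)\le C|x|^2$.*

*Proof.* Since $D^m\ge0$, extending a disturbance by zero cannot reduce its payoff. Hence
$$W^\mu(x)=\sup_{w\in L_2}\Big\{\tfrac12\|D^{1/2}\xi^0+Gw\|^2-\tfrac{\gamma^2}2\|w\|^2\Big\}.$$
This functional is strictly concave, and (3.7) is its optimality condition. Along the extremal, $\frac{d}{dt}\xi^Tp=\gamma^2|w|^2-\xi^TD\xi$, and integration gives (3.9). Along two extremals $\omega$ is constant and integrable, hence zero. Therefore $P^\mu$ is symmetric.

The first bound in (3.10) is contained in Lemma 3.3. It gives $\|\Sigma p\|_{s-1}\le C|x|$, and so by (3.1),
$$\sup_t|\xi_t|_r+\|\xi\|_{r+1}\le C|x|_r,\qquad 0\le r\le s. \tag{3.12}$$
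The case $r=s$ completes (3.10). The case $r=0$ and Lemma 3.1 give the exponential decay.

Finally, let $r\in\{0,s/2\}$. By (3.12), there is $t'\le t$ with $|\xi_{t'}|_{r+1}\le Ct^{-1/2}|x|_r$. Restarting (3.12) at $t'$ and interpolating,
$$|\xi_t|_{r+s/2}\le C|\xi_{t'}|_{r+s/2}\le C|\xi_{t'}|_r^{1-s/2}|\xi_{t'}|_{r+1}^{s/2}\le Ct^{-s/4}|x|_r .$$
Use this with $r=0$ on $[0,t/2]$, and with $r=s/2$ on $[t/2,t]$. ∎

## 4. Discrete-time approximation.

We first treat problems with $L\le\Lambda I$, keeping track of $\Lambda$. A *word* is a signal which uses modes $m_1,\dots,m_K$ in turn for durations $d_1,\dots,d_K\ge0$, and then uses mode 1 forever. For fixed $m_1,\dots,m_K$ and $x$, we write $W(d)$ for its value. The essential feature of the next estimate is that it does not involve $K$.

LEMMA 4.1. *Suppose $L\le\Lambda I$, and fix $m\in\mathcal M$. Let $d$ and $d+u$ belong to $[0,\infty)^K$, where $u_k=0$ unless $m_k=m$. Suppose the partial sums $U_k=u_1+\dots+u_k$ satisfy $|U_k|\le\tau$. Then $f(\theta)=W(d+\theta u)$ is smooth on $[0,1]$, the derivative $f'(0)$ is linear in $u$, and*
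$$|f''(\theta)|\le C\tau^2\Lambda^{2-s}|x|\,|x|_s .$$

*Proof.* Let $\mu$ be the word with durations $d_k^\theta=d_k+\theta u_k$. Let $t_0=0$, and let $t_k$ be the end of its $k$th interval. Let $z$ be its extremal, and put $Z_k=z_{t_k}$. Then
$$Z_0=(x,p_0),\qquad Z_k=\exp(d^\theta_k\mathcal A^{m_k})Z_{k-1}.$$
The vector $p_0$ is determined by the condition that $Z_K$ lie in the graph of $P^1$, the matrix belonging to the constant signal 1. This is a square linear system, smooth in the durations and nonsingular by Lemma 3.3. Thus $W(\cdot)$ and the $Z_k$ are smooth. With primes denoting $\theta$-derivatives,
$$Z_0'=(0,p_0'),\qquad Z_k'=\exp(d_k^\theta\mathcal A^{m_k})\big(Z_{k-1}'+u_k\mathcal A^mZ_{k-1}\big). \tag{4.1}$$

By (3.4),
$$\omega(Z_k',Z_k)=\omega(Z_{k-1}',Z_{k-1})+2u_kH^m(Z_k).$$
We have $\omega(Z_0',Z_0)=-2f'$. Also $\omega(Z_K',Z_K)=0$, because both vectors lie in the graph of the symmetric matrix $P^1$. Consequently,
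$$f'=\sum_ku_kH^m(Z_k),\qquad f''=\sum_ku_k\,\omega(\mathcal A^mZ_k,Z_k'). \tag{4.2}$$

We now express $f''$ through the partial sums. Let $U(t)=U_k$ on the $k$th interval, and $U(t)=U_K$ after $t_K$. Put
$$E_t=\mathcal A^{\mu_t}\mathcal A^m-\mathcal A^m\mathcal A^{\mu_t},\qquad F_t=U(t)E_tz_t,$$
and let $\eta$ solve $\dot\eta=\mathcal A^{\mu_t}\eta+F$ with $\eta_0=Z_0'$. On each interval, $\eta+U\mathcal A^mz$ solves the homogeneous equation. Induction using (4.1) therefore gives
$$\eta_{t_k}+U_k\mathcal A^mZ_k=Z_k' .$$
After $t_K$, both $z$ and $\eta+U_K\mathcal A^mz$ are extremals for mode 1, so $\eta$ decays exponentially. Hence $\eta$ is the solution of Lemma 3.3 with source $F$ and initial state zero.

Let $g(t)=\omega(\mathcal A^mz_t,\eta_t)$. By (4.2) and antisymmetry, $f''=\sum_ku_kg(t_k)$. By (3.4),
$$\dot g=-\omega(Ez,\ \eta+U\mathcal A^mz).$$
Since $E=0$ in mode $m$, we have $g(t_k)=g(t_{k-1})$ whenever $u_k\ne0$. Summation by parts yields
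$$f''=-\int_0^\infty U\dot g\,dt=\int_0^\infty\omega(F,\eta)+U\,\omega(F,\mathcal A^mz)\,dt. \tag{4.3}$$

It remains to estimate (4.3). Let $\rho=\Lambda^{1-s/2}$, so that $|v|_{r+2-s}\le\rho|v|_r$ for all $r$. Write $a=a(z)$ and $b=b(z)$. For any mode $j$, (3.8) shows that $y=\mathcal A^jz$ satisfies
$$|y^1|_1\le C\rho b,\qquad |y^1|_{1-s}+|y^2|_1\le C\rho a. \tag{4.4}$$
Apply a second matrix $\mathcal A^i$ to $y$, and use (A1) with $r=0$ and $r=-s$, together with (2.2). This gives
$$|F^1|_{-1}\le C\tau\rho b,\qquad |F^1|_{-1-s}+|F^2|_{-1}\le C\tau\rho a. \tag{4.5}$$
With $y=\mathcal A^mz$, the second integrand in (4.3) is thus bounded in absolute value by
$$\tau\big(|F^1|_{-1}|y^2|_1+|F^2|_{-1}|y^1|_1\big)\le C\tau^2\rho^2ab .$$

For the first integrand, write $\eta=\bar\eta+\tilde\eta$, where $\bar\eta$ and $\tilde\eta$ are the solutions of Lemma 3.3 with initial state zero and sources $(F^1,0)$ and $(0,F^2)$. Then
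$$\Big|\int_0^\infty\omega(F,\eta)\,dt\Big|\le\|F^1\|_{-1-s}\|\bar\eta^2\|_{1+s}+\|F^1\|_{-1}\|\tilde\eta^2\|_1+\|F^2\|_{-1}\|\eta^1\|_1,$$
which by (3.5) and (3.6) is
$$\le C\big(\|F^1\|_{-1-s}+\|F^2\|_{-1}\big)\big(\|F^1\|_{-1}+\|F^2\|_{-1}\big).$$
By (4.5), this is at most $C\tau^2\rho^2\|a\|\,\|b\|$. The result now follows from (3.10). ∎

PROPOSITION 4.2. *If $L\le\Lambda I$, then $\widetilde V(x)-\overline V_\tau(x)\le CM\tau^2\Lambda^{2-s}|x|\,|x|_s$.*

*Proof.* On $[0,T]$, any signal is a limit in measure of step signals. For fixed $w$, Gronwall's inequality shows that the trajectories and payoffs converge. Hence $\widetilde V(x)$ is the supremum of the values of words.

Fix a word and a mode $m$. Let $R_k=\sum_{j\le k,\,m_j=m}d_j$. Choose $\vartheta$ uniformly at random in $[0,\tau)$, and set
$$U_k=\tau\Big\lfloor\frac{R_k+\vartheta}{\tau}\Big\rfloor-R_k,\qquad u_k=U_k-U_{k-1}.$$
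Then $U_0=0$, $|U_k|\le\tau$, and each $u_k$ has mean zero. If $m_k\ne m$, then $u_k=0$. If $m_k=m$, then $d_k+u_k$ is a nonnegative integer multiple of $\tau$.

By Lemma 4.1 and Taylor's formula, the mean of $W(d+u)$ is at least $W(d)-C\tau^2\Lambda^{2-s}|x||x|_s$. Fix a $\vartheta$ which does at least this well. Repeat the operation for each of the $M$ modes; no stage alters the durations of another mode. The final word belongs to $\mathcal D_\infty^\tau$. ∎

We return to general $L$. Let $\Pi$ be the spectral projection of $L$ for $[1,\Lambda]$, and let $\Pi^\perp=I-\Pi$. For $q\ge0$,
$$|\Pi v|_{r+q}\le\Lambda^{q/2}|v|_r,\qquad |\Pi^\perp v|_{r-q}\le\Lambda^{-q/2}|v|_r. \tag{4.6}$$
The *truncated problem* is posed on the range of $\Pi$, with data $\Pi A^m\Pi$, $\Pi\sigma^m$ and $\Pi D^m\Pi$. We mark its quantities with a hat. It is used only in the analysis, and is never computed. The proof of the next lemma is given in Appendix A.

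LEMMA 4.3. *There is $\Lambda_0\ge1$ such that, for $\Lambda\ge\Lambda_0$, the truncated problem satisfies $(A.s)$ with $c_1$ replaced by $C$ and $\gamma_0$ replaced by $(\gamma_0+\gamma)/2$.*

LEMMA 4.4. *For $\Lambda\ge\Lambda_0$ and every $\mu\in\mathcal D_\infty$,*
$$|W^\mu(x)-\widehat W^\mu(\Pi x)|\le C\Lambda^{-s}|x|\,|x|_s .$$

*Proof.* Let $z$ be the extremal from $x$, and $\hat z$ the truncated extremal from $\Pi x$. With $\Pi$ acting on both components, $\frac{d}{dt}\hat z=\Pi\mathcal A\hat z$. By (3.4),
$$\tfrac{d}{dt}\,\omega(z,\hat z)=\omega(\mathcal A\hat z,\Pi^\perp z).$$
By (3.8) and (4.6), the right-hand side is bounded in absolute value by
$$Cb(\hat z)|\Pi^\perp p|_{1-s}+Ca(\hat z)|\Pi^\perp\xi|_{1-s}\le C\Lambda^{-s}\big[b(\hat z)a(z)+a(\hat z)b(z)\big].$$
Lemma 4.3 lets us apply (3.10) to both extremals. Integrating over $[0,\infty)$, we obtain $|\omega(z_0,\hat z_0)|\le C\Lambda^{-s}|x||x|_s$. On the other hand,
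$$\omega(z_0,\hat z_0)=2\widehat W^\mu(\Pi x)-2W^\mu(x)+p_0^T\Pi^\perp x ,$$
and $|p_0^T\Pi^\perp x|\le|p_0|_s|\Pi^\perp x|_{-s}\le C\Lambda^{-s}|x||x|_s$. ∎

These estimates combine to give the principal result.

THEOREM 4.5. *Assume $(A.s)$. Let $\tau>0$ and $h=\sqrt M\,\tau$. For all $x\in\mathbb R^n$ and $N\ge1$,*
$$0\le\widetilde V(x)-\overline V_\tau(x)\le C\min\{h^s|x|_s,\ h^{s/2}|x|\}\,|x|, \tag{4.7}$$
$$0\le\overline V_\tau(x)-(\bar S_\tau)^N[0](x)\le Ce^{-2\kappa N\tau}|x|^2. \tag{4.8}$$
*The constants $C$ and $\kappa>0$ depend only on $s,c_0,c_1,\gamma_0,\gamma$.*

*Proof.* The left-hand inequalities follow from the definitions. If $h>1/\Lambda_0$, then (4.7) follows from $\widetilde V(x)\le C|x|^2$.

Otherwise take $\Lambda=1/h$. Apply Proposition 4.2 to the truncated problem, and use Lemma 4.4 for both suprema. This gives
$$\widetilde V(x)-\overline V_\tau(x)\le C(\Lambda^{-s}+h^2\Lambda^{2-s})|x||x|_s=2Ch^s|x||x|_s. \tag{4.9}$$

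Next, by (3.10) and (4.6), for every $\mu$,
$$|W^\mu(x)-W^\mu(\Pi x)|=\tfrac12\big|(\Pi^\perp x)^TP^\mu(x+\Pi x)\big|\le C|\Pi^\perp x|_{-s}|x|\le Ch^{s/2}|x|^2 .$$
Applying (4.9) at $\Pi x$, where $|\Pi x|_s\le h^{-s/2}|x|$, completes the proof of (4.7).

Finally, (3.9)–(3.11) give
$$W^\mu(x)\le\sup_wJ(x,T;\mu,w)+Ce^{-2\kappa T}|x|^2 \tag{4.10}$$
for every $\mu$ and $T$. Taking $T=N\tau$ and the supremum over $\mathcal D_\infty^\tau$ yields (4.8). ∎

By Remark 2.1, this theorem contains [9, Theorem 4.12].

## 5. The algorithm.

At rough states, (4.7) loses half of the exponent. By (3.11), an optimal trajectory is rough only near $t=0$, and it is small for large $t$. It is therefore natural to use short steps early and long steps late.

Fix an integer $I\ge0$, and let $T_j=8^j$. The first mesh interval is $[0,T_{-I}]$. For $|j|\le I$, divide $[T_j,T_{j+1}]$ into $2^{I-|j|}$ equal intervals, each of length
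$$\ell_j=7\cdot8^j\,2^{|j|-I}.$$
There are $N=3\cdot2^I-1$ intervals in all. Let $\tau_1,\dots,\tau_N$ be their lengths, in order of time, and put
$$V^N=\bar S_{\tau_1}\cdots\bar S_{\tau_N}[0].$$
The mesh does not depend on $s$, on $L$, or on any other data of the problem.

THEOREM 5.1. *Assume $(A.s)$. For $N=3\cdot2^I-1$ and all $x\in\mathbb R^n$,*
$$0\le\widetilde V(x)-V^N(x)\le CM^{s/2}N^{-s}|x|^2,$$
*where $C$ depends only on $s,c_0,c_1,\gamma_0,\gamma$.*

*Proof.* For $-I\le j\le I+1$, let $\mathcal E_j$ be the set of signals which are constant on each mesh interval in $[0,T_j)$ and arbitrary afterward. Let $V_j=\sup_{\mu\in\mathcal E_j}W^\mu$. The set $\mathcal E_{-I}$ contains $\mathcal D_\infty^\tau$ for $\tau=8^{-I}$. So by (4.7),
$$\widetilde V(x)-V_{-I}(x)\le C(\sqrt M\,8^{-I})^{s/2}|x|^2\le CM^{s/2}2^{-Is}|x|^2 .$$

Let $|j|\le I$ and $\mu\in\mathcal E_j$, and let $\xi$ be the state component of its extremal. Replacing $\mu$ after $T_j$ by a shifted element of $\mathcal D_\infty^{\ell_j}$ produces an element of $\mathcal E_{j+1}$. Keeping the disturbance unchanged up to $T_j$ and using (3.9), we get
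$$V_{j+1}(x)\ge W^\mu(x)-\big[\widetilde V-\overline V_{\ell_j}\big](\xi_{T_j}).$$
By (4.7) and (3.11),
$$V_j(x)-V_{j+1}(x)\le CM^{s/2}\,\ell_j^sT_j^{-s/2}e^{-\kappa T_j}|x|^2 .$$
The factor $\ell_j^sT_j^{-s/2}e^{-\kappa T_j}$ is at most $7^s2^{-Is}2^{js/2}$ for $j\le0$, and at most $7^s2^{-Is}16^{js}e^{-\kappa8^j}$ for $j>0$. Its sum over $j$ is therefore at most $C2^{-Is}$.

Lastly, (4.10) gives
$$V_{I+1}(x)-V^N(x)\le Ce^{-2\kappa8^{I+1}}|x|^2\le C2^{-Is}|x|^2 .$$
Adding these estimates proves the theorem. ∎

The computation is the primal form [5] of the method of [9], with variable steps.

1. For each mode and each step length $\tau$ in the mesh, form $\exp(-\tau\mathcal A^m)$.
2. Start from the set of matrices $\mathcal P=\{0\}$.
3. For $k=N,\dots,1$, replace each $P\in\mathcal P$ by the $M$ matrices $YX^{-1}$, where
$$\binom XY=\exp(-\tau_k\mathcal A^m)\binom{\mathrm{Id}}{P},\qquad m\in\mathcal M .$$
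4. Return $V^N(x)=\max_{P\in\mathcal P}\frac12x^TPx$.

For $0<\varepsilon\le1$, an error of at most $\varepsilon|x|^2$ is reached with $N\le C\sqrt M\varepsilon^{-1/s}$. After step 1, the work is $O(NM^Nn^3)$ operations in exact arithmetic. By monotonicity, the error bound also holds if the zero function is replaced by any initial function between $0$ and $\widetilde V$, such as the one in [9, Section 6.2].

## 6. Examples.

The first two examples are families in which $|A^m|$ is unbounded while the constants in (A1) and (A2) stay fixed. By Remark 2.1, (A3) is also uniform whenever $(A.m)$ holds with fixed constants. The last two examples establish sharpness.

**Example 1: switched lower-order terms.** Let $A^m=-L+B^m$, where $L\ge I$ is any symmetric matrix and $|B^m|,|\sigma^m|,|D^m|\le c$. This includes discretized heat equations with switched bounded potentials, actuators and sensors. For $|r|\le1$, we have $|B^mv|_{r-1}\le c|v|_{r+1}$ and
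$$|v^TL^rB^mv|\le c|v|_{2r}|v|\le c|v|_r|v|_{r+1}\le\tfrac12|v|_{r+1}^2+\tfrac{c^2}2|v|_r^2 .$$
Hence (A1) and (A2) hold with $s=1$, and with constants depending only on $c$ and $\gamma$.

**Example 2: switched diffusion.** On the $d$-dimensional torus, take $A^m=\operatorname{div}(a^m\operatorname{grad})-1$, where the $a^m$ are smooth, symmetric and positive definite. Let $\sigma^m$ and $D^m\ge0$ be multiplications by smooth functions, and let $L=1-\Delta$. The operator $L^{r/2}A^mL^{-r/2}-A^m$ has order one, uniformly for $|r|\le2$ (see [14]). Thus (A1) and (A2) hold with $s=2$. Fourier truncation commutes with $L$, so all Fourier–Galerkin approximations satisfy them with common constants. In this family $|A^m|$ grows like $n^{2/d}$.

**Example 3: one fast variable.** In the next statement we also allow $s=0$ in (A1) and (A2).

THEOREM 6.1. *Let $0\le s\le2$, and let $N\ge1$ be an integer. There is a problem with $n=M=2$ and $\gamma=1$ which satisfies $(A.m)$ with $c_A=c_D=1$, $c_\sigma=\frac12$, and satisfies (A1)–(A3) with $c_0=\gamma_0=\frac12$, $c_1=2$, for which the following holds. At some $x$ with $|x|=|x|_s=1$,*
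$$\widetilde V(x)-W^\mu(x)\ge10^{-5}N^{-s}$$
*for every signal $\mu$ having at most $N$ switches in $(0,1)$.*

*Proof.* Let $\lambda=2N$ and $\beta=\frac12\lambda^{(1-s)/2}$. Take $\sigma^\pm=0$, $D^\pm=I$, and
$$L=\begin{pmatrix}1&0\\0&\lambda\end{pmatrix},\qquad A^\pm=\begin{pmatrix}-1&\mp\beta\\ \pm\beta&-\lambda\end{pmatrix},\qquad x=\binom10 .$$
For $|r|\le s$, the matrix $L^{(r-1)/2}A^\pm L^{-(r+1)/2}$ differs from $-I$ by a matrix of norm at most $\frac12$. This gives (A1), and the other assumptions are immediate.

Write $\xi=(y_1,y_2)$. Integrating $\frac d{dt}|\xi|^2=-2y_1^2-2\lambda y_2^2$ gives
$$\delta\doteq\tfrac14-W^\mu(x)=\tfrac{\lambda-1}2\|y_2\|^2\ge\tfrac\lambda4\|y_2\|^2 .$$
Under faster and faster alternation of the two modes, $\xi_t$ tends to $e^{-t}x$. By Fatou's lemma, $\widetilde V(x)=\frac14$. So we must bound $\delta$ from below, and we may assume $\delta\le1/100$. Then $\beta^2\|y_2\|^2\le\delta$, and on $[0,1]$,
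$$y_1\ge e^{-1}-\beta\|y_2\|\ge\tfrac14 .$$

Divide $[0,1]$ into $\lambda$ equal cells. At least $\lambda/2$ of them have no switch in their interior. On such a cell $Q=[t',t'+1/\lambda]$, multiply $\dot y_2+\lambda y_2=\pm\beta y_1$ by $\phi(t)=\sin\pi\lambda(t-t')$ and integrate. This yields
$$\frac{\beta}{2\pi\lambda}\le\Big|\int_Qy_2(\lambda\phi-\dot\phi)\,dt\Big|\le\Big(\frac{\lambda(1+\pi^2)}2\int_Qy_2^2\,dt\Big)^{1/2},$$
so that $\int_Qy_2^2\,dt\ge\beta^2/(215\lambda^3)$. Summing over these cells gives $\delta\ge\lambda^{-s}/6880\ge10^{-5}N^{-s}$. ∎

Consequently, no choice of an $N$-step mesh improves the exponent in Theorem 5.1, even if the mesh may depend on the problem and on $x$. Taking $N=\lfloor1/\tau\rfloor$ for $\tau\le1$ shows that the exponent $s$ in (4.7) is optimal.

The case $s=0$ shows that the step size in [9, Theorem 4.12] cannot be chosen from $n$, $M$ and the constants of $(A.m)$ alone. These problems also satisfy the additional hypothesis of [10], since the $\Sigma^m$ coincide. They satisfy that of [12] as well, which here reads $\frac14>(1-\sqrt3/2)^2$.

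**Example 4: a cascade.** The exponent $s/2$ in (4.7) is also optimal, so a uniform mesh cannot attain the rate of Theorem 5.1. In the example, rapid switching carries a high-frequency initial state down to low frequency before it dissipates. The construction is in Appendix B.

THEOREM 6.2. *Let $0<s\le2$ and $s'>s/2$. There are $M,c_0,c_1,\gamma_0,\gamma$ with the following property. For every sufficiently small $\tau$, some problem with $M$ modes satisfying $(A.s)$ with these constants has a state $x\ne0$ at which*
$$\widetilde V(x)-\overline V_\tau(x)\ge\tau^{s'}|x|^2 .$$

## 7. Future directions.

*Number of modes.* We have shown that the exponents of $\tau$ and $N$ are optimal. We have not shown this for the factor $M^{s/2}$.

*Pruning.* The lower bounds of Section 6 concern time-stepping. They do not determine how many of the $M^N$ quadratic forms must be retained.

*Critical attenuation.* Our constants may blow up as $\gamma$ decreases to the $L_2$-gain. The rate at the critical level is not treated here.

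*Other stiff families.* Condition (A1) is parabolic. It would be useful to know what should replace it for wave or transport equations.

## Appendix A (proof of Lemma 4.3).

Since $\Pi$ commutes with $L$, conditions (A1) and (A2) pass to the truncated problem unchanged. We must verify (A3).

Fix $\mu$, $w$, $T<\infty$ and $x$ in the range of $\Pi$. Take all time norms over $[0,T]$. Let $\xi$ and $\hat\xi$ be the full and truncated trajectories, and put $e=\xi-\hat\xi$ and $R=\|\hat\xi\|_1+\|w\|$. Then
$$\dot e=Ae+f,\qquad e_0=0,\qquad f=\Pi^\perp(A\hat\xi+\sigma w).$$
Here $\|f\|_{-1}\le CR$, and $\|f\|_{-1-s}\le C\Lambda^{-s/2}R$ by (4.6). By (3.1), $\|e\|_1\le CR$.

Let $p$ be the adjoint solution of Lemma 3.2 with $g=L^{1-s}e$ on $[0,T]$ and $g=0$ afterward. Since $\|g\|_{s-1}=\|e\|_{1-s}$,
$$\|e\|_{1-s}^2=\int_0^Tp^Tf\,dt\le\|p\|_{1+s}\|f\|_{-1-s}\le C\|e\|_{1-s}\Lambda^{-s/2}R .$$
By (2.2) and $s\le2$, we have $|v|^2+v^TD^mv\le C|v|_1|v|_{1-s}$. Therefore
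$$\|e\|+\|D^{1/2}e\|\le C\Lambda^{-s/4}R .$$

Estimate (3.3) uses only (A1), so it applies to $\hat\xi$. Together with (3.1) for $\xi$, it gives
$$R\le C(|x|+\|w\|+\|\hat\xi\|)\le C(|x|+\|w\|+\|e\|).$$
For large $\Lambda$, the last term can be absorbed on the left, and then $R\le C(|x|+\|w\|)$. With $w=0$, this gives the first inequality of (A3). With $x=0$, it gives
$$\|D^{1/2}\hat\xi\|\le(\gamma_0+C\Lambda^{-s/4})\|w\| ,$$
which is the second inequality once $\Lambda_0$ is large enough. ∎

## Appendix B (proof of Theorem 6.2).

Let $0<\varepsilon\le\frac12$. Define $q>1$ by $q^{2s}=1+\varepsilon$, and put $\delta=5\varepsilon^2/\log q$. Since $\delta\to0$ as $\varepsilon\to0$, we may fix $\varepsilon$ so that $(1+\delta)(s/2+\delta)<s'$. In this appendix, constants depend only on $s$ and $\varepsilon$.

*A nearly lossless transfer in the plane.* For $0\le\phi\le\pi/2$, let $u_\phi=(\sin\phi,\cos\phi)^T$, $\nu_\phi=(\cos\phi,-\sin\phi)^T$, and
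$$B^0_\phi=\begin{pmatrix}0&1\\-1&0\end{pmatrix}-\nu_\phi\nu_\phi^T,\qquad B_\phi=B^0_\phi-3\varepsilon^2I .$$
If $v=\alpha u_\phi+\beta\nu_\phi$, then $B_\phi^0v=(\alpha-\beta)\nu_\phi-\beta u_\phi$. Hence $v^TB^0_\phi v=-\beta^2$, and the second components satisfy
$$v_2(B^0_\phi v)_2=(\alpha\cos\phi-\beta\sin\phi)\big(-\alpha\sin\phi+\beta(\sin\phi-\cos\phi)\big)\le2|\alpha\beta|+\beta^2 .$$
So for $0\le\varepsilon'\le\varepsilon$,
$$v^T\operatorname{diag}(1,1+\varepsilon')B_\phi v\le-\tfrac12\beta^2+2\varepsilon|\alpha\beta|-3\varepsilon^2|v|^2\le-\varepsilon^2|v|^2. \tag{B.1}$$

The solution of $\dot v=B_tv$ starting at $(0,1)^T$ is $e^{-3\varepsilon^2t}u_t$. At $t=\pi/2$, its first component is $e^{-3\pi\varepsilon^2/2}>e^{-5\varepsilon^2}=q^{-\delta}$. Replace $t\mapsto B_t$ by a sufficiently close step function, with values $B_{\phi_1},\dots,B_{\phi_k}$. We obtain a schedule of length $\pi/2$ which carries $(0,1)^T$ to a vector whose first component is some $\varrho\ge q^{-\delta}$.

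*The chain.* Let $K\ge2$. The state is $\xi=(y_*,y_0,\dots,y_K)$, and $L=\operatorname{diag}(1,1,q,\dots,q^K)$. Put $v_j=q^{-js/2}y_j$. Take $\gamma=1$, $\gamma_0=0$ and $\sigma^m=0$.

There are $M=2k+1$ modes. In the *final mode*, $A=-L$ and $\xi^TD\xi=(y_*+y_0)^2$. Each other mode is labeled by an index $i\le k$ and a parity, and has $\xi^TD\xi=y_*^2$. In such a mode, for every $j\in\{1,\dots,K\}$ of the given parity,
$$\frac d{dt}\binom{v_{j-1}}{v_j}=q^{j-1}B_{\phi_i}\binom{v_{j-1}}{v_j},$$
and the unpaired coordinates evolve according to $-L$.

Let $|r|\le s$, so that $1\le q^{r+s}\le1+\varepsilon$. By (B.1), a pair $v=(v_{j-1},v_j)$ contributes at most $-\varepsilon^2q^{(j-1)(r+s+1)}|v|^2$ to $\xi^TL^rA\xi$. Hence, in every mode,
$$\xi^TL^rA\xi\le-c_0|\xi|_{r+1}^2,\qquad c_0=\varepsilon^2q^{-5}. \tag{B.2}$$
Since $|B_\phi|\le3$, the same calculation gives $|A\xi|_{r-1}\le3q^{3/2}|\xi|_{r+1}$. Each $D^m$ has norm at most 2 and maps into the eigenspace of $L$ with eigenvalue 1. Thus $(A.s)$ holds with constants independent of $K$.

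Let $x$ have $y_*=y_K=1$ and all other coordinates zero. Then $|x|^2=2$ and $y_*(t)=e^{-t}$. If $\mathcal T$ is the set of times at which $\mu$ uses the final mode, then
$$W^\mu(x)=\tfrac14+\int_{\mathcal T}e^{-t}y_0+\tfrac12y_0^2\,dt .$$

*Free switching.* Let $\lambda=q^K$. For $j=K,K-1,\dots,1$ in turn, run the schedule with the parity of $j$, accelerated by the factor $q^{j-1}$. At the start of stage $j$, the coordinates $v_0,\dots,v_{j-1}$ vanish. At its end, $v_{j-1}$ is $\varrho$ times the value that $v_j$ had at the start.

These stages take total time at most $\pi q/(2(q-1))$, and they leave $y_0=\varrho^Kq^{-Ks/2}\ge\lambda^{-s/2-\delta}$. Using the final mode from then on, we obtain
$$\widetilde V(x)\ge\tfrac14+c\lambda^{-s/2-\delta}$$
for some $c>0$.

*Switching on the grid.* A signal in $\mathcal D_\infty^\tau$ uses a single mode on $[0,\tau)$. During this time, $y=(y_0,\dots,y_K)$ is supported on its last two coordinates, so $y_0=0$. By (B.2) with $r=0$,
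$$|y(t)|\le e^{-c_0\lambda\tau/q}e^{-c_0(t-\tau)}\qquad\forall\,t\ge\tau .$$
Hence $\overline V_\tau(x)\le\frac14+Ce^{-c_0\lambda\tau/q}$.

Choose the least $K$ with $\lambda\ge\tau^{-1-\delta}$. Then
$$\widetilde V(x)-\overline V_\tau(x)\ge c'\tau^{(1+\delta)(s/2+\delta)}-C\exp(-c_0\tau^{-\delta}/q)$$
for some $c'>0$, and this exceeds $2\tau^{s'}$ when $\tau$ is small. ∎
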